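# How Many Digits Does the Oracle Need? A Trichotomy for Iterative Refinement in Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Refinement (IR) for semidefinite optimization (SDO) combines exact residuals with a limited-precision solver. We ask how accurately this solver must know the constraint matrices for IR to converge at central path parameter $\mu$, whatever the objective and the right-hand side. For solutions of bounded norm, the admissible error is of order $1$, $\sqrt\mu$ or $\mu$, and no other order occurs. The first case holds only when the row space or the null space of the constraints is spanned by one definite matrix. The last holds exactly when the two spaces contain nonzero matrices whose product is zero. All other constraints, including almost all those for which both spaces have dimension at least two, need half the digits of $\mu$. Neither strict complementarity nor nondegeneracy is assumed. The proof determines the semidefinite counterpart of the Dikin–Stewart–Todd bound on scaled projections. It also shows that, for almost all constraints, the Newton direction solves a least-squares problem with condition number $\mathcal O(\mu^{-3/4})$.

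**Keywords:** Iterative Refinement, Semidefinite Optimization, Limited Precision, Scaled Projections

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with $U\bullet V=\operatorname{tr}(UV)$. Given $A_1,\dots,A_m,C\in\mathcal S^n$ and $b\in\mathbb R^m$, write $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y=\sum_iy_iA_i$. We consider the primal-dual pair of SDO problems

$$\inf\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\tag{P}$$

$$\sup\{b^\top y:\ \mathcal A^*y+S=C,\ S\succeq0\}.\tag{D}$$

The *Interior Point Condition* (IPC) requires feasible solutions with $X\succ0$ and $S\succ0$. Restricting all matrices to be diagonal gives linear optimization (LO).

Mohammadisiahroudi, Augustino, Sampourmahani and Terlaky [11] introduced IR for SDO, motivated by the low precision of quantum solvers. Their method passes a sequence of shifted and scaled *refining problems* to an oracle and accumulates the corrections. All refining problems have the same constraint matrices $A_i$, and the accuracy of the oracle is measured against the exact $A_i$.

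A device of limited precision holds only an approximation of these matrices. For a linear system this does little harm: once the approximation is good enough, IR reaches any accuracy for every right-hand side [20]. We ask the corresponding question for SDO.

> *How many digits of the constraint matrices does the oracle need, so that IR converges at a prescribed duality gap for every $b$ and $C$?*

We answer it for every $\mathcal A$, up to an additive constant that depends only on $\mathcal A$.

### 1.1 Related work

**Iterative refinement.** Björck [4] refined least-squares solutions through the augmented system, and the linearization of our iteration has the same form. Gleixner, Steffy and Wolter [9] developed IR for LO. Dadush, Natura and Végh [6] solve LO problems exactly with an approximate solver whose accuracy is determined by the constraint matrix. Graven and Nannicini [10] study the growth of the solutions of refining problems as an obstacle to IR for LO. Our lower bounds do not contradict the convergence theorems of [11], which take the output accuracy of the oracle as given.

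**Scaled projections.** Dikin [7], Stewart [14] and Todd [16] proved that $\|DA^\top(ADA^\top)^{-1}\|$ is bounded over all positive diagonal $D$. This bound underlies the algorithm of Vavasis and Ye [18]. Its size for random $A$ is studied in [17], its stability under perturbations of $A$ in [19], and an extension to diagonally dominant weights in [8].

For SDO, the analogous operator is the derivative of the central solution with respect to $b$. The closest work to ours is that of Sturm and Zhang [15]. Under strict complementarity, they show that this derivative is bounded along the central path of a fixed problem, and that the bound need not be uniform in $b$. We know of no earlier result that decides when a uniform bound exists, or gives the growth rate when it does not.

**Conditioning of Newton systems.** Under strict complementarity and nondegeneracy, the Alizadeh–Haeberly–Overton (AHO) Jacobian is nonsingular at the solution [2]. Chiu and Zhang [5] give a well-conditioned Interior Point Method (IPM) for low-rank problems. Inexact-feasible IPMs [3] use the Orthogonal Subspaces System (OSS). For the AHO direction and fixed constraints, [11] bounds its condition number by $\mathcal O(\omega^2/\mu)$, where $\omega$ bounds the eigenvalues of $X$ and $S$.

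### 1.2 Contributions of this paper

- **A trichotomy.** The oracle needs $\vartheta\log_2(\omega^2/\mu)+\mathcal O(1)$ bits of the constraint matrices, where $\vartheta\in\{0,\frac12,1\}$ is given by an algebraic criterion. The same exponent governs the growth of scaled projections (Theorem 1).
- **IR with half the digits.** For almost all constraints and every problem satisfying the IPC, precision of order $\sqrt\epsilon$ gives an $\epsilon$-precise solution in $\mathcal O(\log(1/\epsilon))$ iterations. Precision of order $\epsilon^{1/2+\tau}$ needs only $\mathcal O(1/\tau)$ iterations (Theorems 2 and 4).
- **Failure of fixed precision.** Unless $\vartheta=0$, every fixed precision fails on some problem with a unique, nondegenerate, strictly complementary solution (Theorem 3).
- **A better conditioned half of the OSS.** For almost all constraints, one of the two halves of the OSS has condition number $\mathcal O((\omega^2/\mu)^{3/4})$. The exponent is attained (Theorem 5).

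Section 2 fixes notation, and Section 3 describes the method and states the main theorem. Section 4 reduces its convergence to bounds on scaled projections, which are proved in Section 5. Section 6 treats inexact-feasible IPMs, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and the operator norms they induce. The spectral norm of an $n\times n$ matrix is $\|\cdot\|_2$, and $\kappa(\cdot)$ is the ratio of the extreme singular values. Put $d=n(n+1)/2$, and assume $n\ge2$ and $1\le m\le d-1$.

We assume $\mathcal A\mathcal A^*=I$. Orthonormalizing linearly independent constraints changes the size of a perturbation by factors that depend only on $\mathcal A$, so no exponent below is affected. The two orthogonal subspaces are

$$\mathcal N=\ker\mathcal A,\qquad\mathcal R=\mathcal N^\perp=\operatorname{span}\{A_1,\dots,A_m\}.$$

### 2.1 The central path

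Under the IPC, each $\mu>0$ has a unique *$\mu$-center* $(X(\mu),y(\mu),S(\mu))$, which is strictly feasible and satisfies $X(\mu)S(\mu)=\mu I$. It depends smoothly on $(b,C,\mu)$. As $\mu\to0$ it stays bounded, and its limit points are optimal. We write $z(\mu)=(X(\mu),y(\mu))$.

If the eigenvalues of $X(\mu)$ and $S(\mu)$ are at most $\omega$, then $\kappa(X(\mu))\le\omega^2/\mu$. Conversely, every $W\succ0$ with $\kappa(W)\le\omega^2/\mu$ is proportional to such a center: take $X=\omega W/\|W\|_2$, $b=\mathcal AX$ and $C=\mu X^{-1}$. We therefore use the parameter $K=\omega^2/\mu$.

### 2.2 Scaled projections

For $W\succ0$, let $\mathcal W(U)=WUW$, and define

$$N_W=\mathcal A\mathcal W\mathcal A^*,\qquad\mathcal B_W=\mathcal W\mathcal A^*N_W^{-1},\qquad\mathcal P_W=\mathcal W-\mathcal B_W\mathcal A\mathcal W.$$

**Definition 1.** Let

$$\chi(W)=\|\mathcal B_W\|,\qquad p(W)=\max_{0\ne X\in\mathcal N}\frac{\|X\|}{\|\mathcal W^{-1/2}X\|},\qquad q(W)=\max_{0\ne S\in\mathcal R}\frac{\|S\|}{\|\mathcal W^{1/2}S\|}.$$

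For $K\ge1$, let

$$\bar\chi(K)=\sup_{\kappa(W)\le K}\chi(W),\qquad\Gamma(K)=\sup_{\kappa(W)\le K}\big(\chi(W)+p(W)q(W)\big).$$

Since $\mathcal A\mathcal B_W=I$, we have $\Gamma\ge\bar\chi\ge1$. In the Löwner order, $p$ is nondecreasing and $q$ is nonincreasing. Also $p(tW)=tp(W)$ and $q(tW)=q(W)/t$. We omit the argument $W$ when it is clear.

**Lemma 1.** *The system*

$$\mathcal AU=r,\qquad\mathcal A^*v-\mathcal W^{-1}U=R\tag{1}$$

*has the unique solution $U=\mathcal B_Wr-\mathcal P_WR$, $v=N_W^{-1}r+\mathcal B_W^*R$. The operator $\mathcal P_W$ is positive semidefinite, and*

$$\|U\|\le\chi\|r\|+p^2\|R\|,\quad\|v\|\le q^2\|r\|+\chi\|R\|,\quad\|\mathcal W^{-1/2}U\|\le q\|r\|+p\|R\|.$$

*If $w_{\min}$ and $w_{\max}$ are the extreme eigenvalues of $W$, then*

$$p\le w_{\max},\qquad q\le1/w_{\min},\qquad\chi\le\min\{w_{\max}q,\ 1+p/w_{\min}\}.\tag{2}$$

*Proof.* Substituting $U=\mathcal W(\mathcal A^*v-R)$ gives the solution. We have $\mathcal P_W=\mathcal W^{1/2}Q\mathcal W^{1/2}$, where $Q$ is the orthogonal projection onto $\mathcal W^{-1/2}\mathcal N$, and $\|\mathcal W^{1/2}Q\|=p$. Moreover, $\|N_W^{-1}\|=q^2$ and $\|\mathcal W^{-1/2}\mathcal B_Wr\|^2=r^\top N_W^{-1}r$. These identities give the first three estimates.

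For (2), use also $\|\mathcal W^{1/2}\|=w_{\max}$, $\|\mathcal W^{-1/2}\|=1/w_{\min}$ and $\mathcal B_W=\mathcal A^*-\mathcal P_W\mathcal W^{-1}\mathcal A^*$. ∎

Differentiating the central path equations with respect to $(b,C)$ gives (1) with $W=W_\mu:=X(\mu)/\sqrt\mu$. Hence

$$\partial X(\mu)/\partial b=\mathcal B_{W_\mu},\qquad\partial y(\mu)/\partial C=\mathcal B_{W_\mu}^*.\tag{3}$$

## 3 Iterative Refinement with Limited-Precision Constraints

We use the refining problem of [11, Appendix A.2], which allows both primal and dual residuals. The residuals are computed with $\mathcal A$, while the oracle works with a nearby map $\tilde{\mathcal A}$. To isolate the effect of this error, we let the oracle be exact in every other respect.

**Definition 2.** Let $0<\delta<1$. A *$\delta$-oracle* holds a map $\tilde{\mathcal A}=\mathcal A+\mathcal E$ with $\|\mathcal E\|\le\delta$. Given $(X,y,S)$, a scaling factor $\eta>0$ and a target $\mu>0$, it returns the center $(\bar X,\bar y,\bar S)$ of its refining problem, if this center exists:

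$$\tilde{\mathcal A}\bar X=\eta(b-\mathcal AX),\qquad\tilde{\mathcal A}^*\bar y+\bar S=\eta(C-\mathcal A^*y-S),$$

$$(\eta X+\bar X)(\eta S+\bar S)=\eta^2\mu I,\qquad\eta X+\bar X\succ0.$$

The updated point $(X_+,y_+,S_+)=(X,y,S)+\eta^{-1}(\bar X,\bar y,\bar S)$ is the $\mu$-center of the problem with data $(\tilde{\mathcal A},\,b+\mathcal EX,\,C+\mathcal E^*y)$. Equivalently, $X_+\succ0$ and

$$\mathcal AX_+-b=\mathcal E(X-X_+),\qquad\mathcal A^*y_++S_+-C=\mathcal E^*(y-y_+),\qquad S_+=\mu X_+^{-1}.\tag{4}$$

The factor $\eta$ has cancelled. We write $z_+=\Phi_\mu(z)$, where $z=(X,y)$. The true center $z(\mu)$ is a fixed point of $\Phi_\mu$ for every $\mathcal E$.

> **Algorithm 1: IR with a $\delta$-oracle**
>
> **Input:** a strictly feasible $(X,y,S)$, a tolerance $\epsilon>0$, and $\sigma\in(0,\frac12]$.
>
> Set $\mu\leftarrow\mu_0:=X\bullet S/n$.
>
> **While** $\max\{X\bullet S,\ \|\mathcal AX-b\|,\ \|\mathcal A^*y+S-C\|\}>\epsilon$:
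>
> 1. Set $\mu\leftarrow\max\{\sigma\mu,\ \epsilon/n\}$.
> 2. Compute the residuals and call the oracle with target $\mu$.
> 3. Set $(X,y,S)\leftarrow(X_+,y_+,S_+)$.

**Definition 3.** The *precision threshold* $\delta^*(K)$ is the supremum of the $\delta\in(0,1)$ with the following property. For every $(b,C)$ satisfying the IPC, every $\mu$ with $\kappa(X(\mu))\le K$, and every $\delta$-oracle, $z(\mu)$ is an asymptotically stable fixed point of $\Phi_\mu$.

For $X\in\mathcal N$ and $S\in\mathcal R$, the product $XS$ has trace zero. The threshold depends on whether the product itself can vanish.

**Definition 4.** The *complementarity margin* of $\mathcal A$ is

$$c(\mathcal A)=\min\{\|XS\|:\ X\in\mathcal N,\ S\in\mathcal R,\ \|X\|=\|S\|=1\}\in[0,1].$$

The map $\mathcal A$ has

- *type I* if $\mathcal N$ or $\mathcal R$ is spanned by one definite matrix;
- *type II* if $c(\mathcal A)>0$ and it does not have type I;
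- *type III* if $c(\mathcal A)=0$.

Type I implies $c(\mathcal A)>0$, so each $\mathcal A$ has exactly one type.

**Theorem 1.** *Let $\vartheta=0,\frac12,1$ for types I, II, III, respectively. For $K\ge1$,*

$$\delta^*(K)=\Theta(K^{-\vartheta}),\qquad\bar\chi(K)=\Theta(K^\vartheta),\qquad\Gamma(K)=\Theta(K^\vartheta),$$

*with constants that depend only on $\mathcal A$.*

The proof is completed in Section 5.3. We give one example of each type, writing $E_{ij}=e_ie_j^\top+e_je_i^\top$.

A single trace constraint has type I. If $n\ge3$ and $A$ has simple eigenvalues, then $\mathcal R=\operatorname{span}\{I,A\}$ has type II. Indeed, $XS=0$ with $0\ne S\in\mathcal R$ forces $\operatorname{rank}X\le1$, and then $\operatorname{tr}X=0$ forces $X=0$. The constraints $\operatorname{diag}(X)=b$ have type III for $n\ge3$, as $X=E_{12}$ and $S=e_3e_3^\top$ show.

## 4 Convergence of Iterative Refinement

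For $h=(U,v)$, let $T_Wh$ be the solution of (1) with $(r,R)=(\mathcal EU,\mathcal E^*v)$. We use the norm

$$|h|_W=\max\{\|U\|/p(W),\ \|v\|/q(W)\}.$$

**Lemma 2.** *Let $\theta_W=\delta(\chi+pq)$ and $T_Wh=(U',v')$. Then*

$$|T_Wh|_W\le\theta_W|h|_W,\qquad\|\mathcal W^{-1/2}U'\|\le2\theta_W|h|_W.$$

*The operator $I+T_W$ is invertible. The map $\Phi_\mu$ is smooth near $z(\mu)$, and its derivative there is $(I+T_W)^{-1}T_W$ with $W=W_\mu$.*

*Proof.* The estimates follow from Lemma 1, since $\|r\|\le\delta p|h|_W$ and $\|R\|\le\delta q|h|_W$.

The equation $(I+T_W)h=0$ reads $\tilde{\mathcal A}U=0$ and $\tilde{\mathcal A}^*v=\mathcal W^{-1}U$. It implies $U\bullet\mathcal W^{-1}U=0$, so $U=0$. Then $v=0$, because $\delta<1$ makes $\tilde{\mathcal A}$ surjective. The last statement is the implicit function theorem applied to (4). ∎

### 4.1 Sufficient precision

We measure the error at parameter $\mu$ by

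$$e_\mu(z)=\frac{|z-z(\mu)|_{W_\mu}}{\sqrt\mu}=\max\left\{\frac{\|X-X(\mu)\|}{p(X(\mu))},\ \frac{\|y-y(\mu)\|}{q(S(\mu)^{-1})}\right\}.$$

The next proof uses a Nesterov–Todd scaling point [12] to write the nonlinear error equation exactly in the form (1).

**Lemma 3.** *Let $\kappa(X(\mu))\le K$ and $\theta=\delta\,\Gamma(2K)\le\frac12$. If $\theta e_\mu(z)\le\frac1{16}$, then $z_+=\Phi_\mu(z)$ exists and $e_\mu(z_+)\le4\theta e_\mu(z)$.*

*Proof.* Mark the $\mu$-center with a subscript $*$, and put $W=W_\mu$. Let

$$h=(I+T_W)^{-1}(z-z_*),\qquad(U,v)=T_Wh,\qquad\hat U=X_*^{-1/2}UX_*^{-1/2}.$$

By Lemma 2, $|h|_W\le2|z-z_*|_W$, and so $\|\hat U\|\le4\theta e_\mu(z)\le\frac14$. Since $h=z-z_*-(U,v)$, the triple

$$X_*^{1/2}(I+\hat U)X_*^{1/2},\qquad y_*+v,\qquad\mu X_*^{-1/2}(I-\hat U)X_*^{-1/2}$$

is strictly feasible for the data $(\tilde{\mathcal A},b+\mathcal EX,C+\mathcal E^*y)$. Hence $z_+$ exists.

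Put $Y=X_*^{-1/2}X_+X_*^{-1/2}$. Differences of primal feasible solutions are orthogonal to differences of dual slacks, so

$$(Y-I-\hat U)\bullet(Y^{-1}-I+\hat U)=0.$$

With $\Delta=\operatorname{tr}(Y+Y^{-1}-2I)\ge0$, this gives

$$\Delta=\hat U\bullet(Y-Y^{-1})-\|\hat U\|^2\le\tfrac14\|Y-Y^{-1}\|\le\tfrac14\sqrt{\Delta^2+4\Delta}.$$

The last step uses $(\lambda-\lambda^{-1})^2=a^2+4a$ for $a=\lambda+\lambda^{-1}-2$. Thus $\Delta\le4/15<1/2$, and $\frac12I\preceq Y\preceq2I$.

Now let $W'=\mu^{-1/2}X_*^{1/2}Y^{1/2}X_*^{1/2}$. Then $2^{-1/2}W\preceq W'\preceq2^{1/2}W$ and

$$S_+-S_*=-W'^{-1}(X_+-X_*)W'^{-1}.$$

Equations (4) therefore say that $z_+-z_*=T_{W'}(z-z_+)$. Since $\kappa(W')\le2K$, Lemma 2 yields

$$|z_+-z_*|_{W'}\le\frac{\theta}{1-\theta}|z-z_*|_{W'}\le2\theta|z-z_*|_{W'}.$$

The norms $|\cdot|_W$ and $|\cdot|_{W'}$ differ by at most a factor $\sqrt2$, which proves the claim. ∎

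**Theorem 2.** *Let $\omega$ bound the eigenvalues of $X(\mu)$ and $S(\mu)$ for $\mu\le\mu_0$, and let $\epsilon<\min\{n\mu_0,\omega\}$. Suppose that*

$$\delta\,\Gamma(2n\omega^2/\epsilon)\le\frac{\sigma}{96n}.\tag{5}$$

*Then Algorithm 1 is well defined and stops after at most*

$$\left\lceil\frac{\log(n\mu_0/\epsilon)}{\log(1/\sigma)}\right\rceil+\left\lceil\frac{\log(\omega/\epsilon)}{\log(1/\sigma)}\right\rceil$$

*iterations, even if $\mathcal E$ changes between calls.*

*Proof.* Let $\theta$ be the left side of (5), and put $t=2n/\sigma$. Let $\sigma\mu\le\mu'\le\mu$, and let $(X,y,S)$ be feasible with $X\bullet S=n\mu$. By orthogonality,

$$X\bullet S(\mu')+X(\mu')\bullet S=n(\mu+\mu').$$

Hence $\operatorname{tr}(X(\mu')^{-1}X)\le t$ and $\operatorname{tr}(S(\mu')^{-1}S)\le t$. In particular, $X\preceq tX(\mu')$ and $S\preceq tS(\mu')$. Since $X-X(\mu')\in\mathcal N$ and $S-S(\mu')\in\mathcal R$, the definitions of $p$ and $q$ also give $e_{\mu'}(X,y)\le t+\sqrt n\le2t$.

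This applies to the starting point and to the $\mu$-center. In the latter case, the monotonicity of $p$ and $q$ and the triangle inequality give, for every $z$,

$$e_{\mu'}(z)\le t\,e_\mu(z)+2t.$$

We have $3t\theta\le\frac1{16}$. By induction and Lemma 3, every call starts with error at most $3t$ and ends with error at most $\frac14$, both measured at its target.

The target reaches $\epsilon/n$ after the number of calls given by the first term of the bound. From then on the gap equals $\epsilon$, and each call multiplies the error by at most $4\theta\le\sigma$. By (2), both denominators in $e_\mu$ are at most $\omega$. So after $j\ge1$ further calls, (4) bounds both residuals by $\frac14\delta\omega(\sigma^{j-1}+\sigma^j)\le\omega\sigma^j$. ∎

If $c(\mathcal A)>0$, Lemma 5 below shows that (5) holds whenever

$$\delta\le\frac{\sigma\,c(\mathcal A)}{600\,n^{3/2}\,\omega}\sqrt\epsilon.$$

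The choices $\sigma=\frac12$ and $\sigma=\epsilon^\tau$, with $0<\tau\le1$ and $\epsilon$ small, give the iteration counts stated in Section 1.2.

### 4.2 Necessary precision

We say that an oracle *fails at $\mu$* if two things hold. First, $z(\mu)$ is an unstable fixed point of $\Phi_\mu$. Second, the residuals along an orbit of $\Phi_\mu$ tend to zero only if the orbit reaches $z(\mu)$ exactly after finitely many steps.

**Lemma 4.** *Let $F\in\mathcal S^n$ and $a\in\mathbb R^m$ have norm one, and put $g=F\bullet\mathcal B_{W_\mu}a$. If $\delta g>\frac12$, then the oracle with $\mathcal EU=-\delta(F\bullet U)a$ fails at $\mu$.*

*Proof.* The value $\Phi_\mu(z)$ depends only on $\pi(z)=(F\bullet X,\,a^\top y)\in\mathbb R^2$. Thus $\pi\circ\Phi_\mu=\varphi\circ\pi$ for a planar map $\varphi$. With $W=W_\mu$, Lemma 1 gives $\pi T_W=M\pi$, where

$$M=-\delta\begin{pmatrix}g&-F\bullet\mathcal P_WF\\a^\top N_W^{-1}a&g\end{pmatrix}.$$

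Both eigenvalues $\nu$ of $M$ have real part $-\delta g<-\frac12$, and so $|\nu|>|1+\nu|$. By Lemma 2, the derivative of $\varphi$ at $\pi(z(\mu))$ is $(I+M)^{-1}M$. Both of its eigenvalues have modulus greater than one.

In a suitable norm, $\varphi$ therefore expands the distance to its fixed point by a factor greater than one throughout a neighborhood. This proves instability. It also shows that an orbit converging to $z(\mu)$ has $\pi(z)=\pi(z(\mu))$ at some step, and hence equals $z(\mu)$ at the next.

Finally, each iterate is the $\mu$-center of the problem obtained by adding its residuals to $b$ and $C$. If the residuals tend to zero, the orbit converges to $z(\mu)$. ∎

**Corollary 1.** *For every $K\ge1$,*

$$\frac1{2\Gamma(K)}\le\delta^*(K)\le\frac1{2\bar\chi(K)}.$$

*Proof.* If $\delta\,\Gamma(K)<\frac12$, the derivative in Lemma 2 has norm less than one. If $\delta\bar\chi(K)>\frac12$, choose $W$ with $\kappa(W)\le K$ and $\delta\chi(W)>\frac12$. Take $b=\mathcal AW$, $C=W^{-1}$ and $\mu=1$, and apply Lemma 4 to the leading singular vectors of $\mathcal B_W$. ∎

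## 5 Analyzing the Orthogonal Subspaces

It remains to bound $\Gamma$ from above and $\bar\chi$ from below.

### 5.1 Upper bounds

**Lemma 5.** *Every $\mathcal A$ satisfies $\Gamma(K)\le2K$. If $c=c(\mathcal A)>0$, then $\Gamma(K)\le4\sqrt K/c$. For type I, $\Gamma$ is bounded.*

*Proof.* The first statement follows from (2).

For type I, normalize the definite generator to be positive definite of norm one, and let $\lambda$ be its smallest eigenvalue. If it spans $\mathcal R$, then $q\le1/(\lambda w_{\max})$. If it spans $\mathcal N$, then $p\le w_{\min}/\lambda$. In both cases (2) gives $\Gamma\le1+2/\lambda$.

Now let $c>0$ and $\kappa(W)\le K$. For any $U,S\in\mathcal S^n$,

$$US=W^{1/2}\,(\mathcal W^{-1/2}U)(\mathcal W^{1/2}S)\,W^{-1/2},$$

and hence

$$\|US\|\le\sqrt K\,\|\mathcal W^{-1/2}U\|\,\|\mathcal W^{1/2}S\|.\tag{6}$$

Taking $U\in\mathcal N$ and $S\in\mathcal R$ gives $pq\le\sqrt K/c$.

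To bound $\chi$, let $\|r\|=1$ and $U=\mathcal B_Wr$. Then $U=\mathcal WS$ for a nonzero $S\in\mathcal R$. Also $U=X+R$ with $X\in\mathcal N$, $R=\mathcal A^*r$ and $\|R\|=1$. By orthogonality,

$$\|\mathcal W^{-1/2}U\|\,\|\mathcal W^{1/2}S\|=U\bullet S=R\bullet S\le\|S\|.$$

Together with (6), this gives

$$c\|X\|\|S\|\le\|XS\|\le\|US\|+\|RS\|\le(\sqrt K+1)\|S\|.$$

Thus $\chi\le1+(\sqrt K+1)/c\le3\sqrt K/c$. ∎

For LO the matrices commute, so (6) holds without the factor $\sqrt K$. The same proof then bounds $\Gamma$ by $4/c$, with all quantities taken over diagonal matrices. That margin is positive when all maximal minors of the constraint matrix are nonzero, because the supports of $X$ and $S$ must then meet. A fixed precision therefore suffices for almost all LO constraints. We show next that the factor $\sqrt K$ is unavoidable for SDO.

### 5.2 Existence of degenerate pairs

For a subspace $V\subseteq\mathbb R^n$, let $\mathcal S(V)$ be the space of symmetric matrices with range in $V$. For a subspace $\mathcal M\subseteq\mathcal S^n$, put $\mathcal M(V)=\mathcal M\cap\mathcal S(V)$.

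One of $\mathcal N$ and $\mathcal R$ contains a nonzero positive semidefinite matrix. Indeed, if $\mathcal N$ does not, then separating it from $\{X\succeq0:\operatorname{tr}X=1\}$ gives a positive definite matrix in $\mathcal R$. In this subsection, $\mathcal A$ is not of type I, and $\mathcal M\in\{\mathcal N,\mathcal R\}$ contains a nonzero positive semidefinite matrix.

**Lemma 6.** *Let $k$ be the least rank of a nonzero matrix in $\mathcal M$. Then $\mathcal M(V)=0$ for some $V$ of dimension $k$.*

*Proof.* Suppose that $\mathcal M(V)\ne0$ for all $V$ of dimension $k$. Then $k\ge2$, since the rank-one matrices span $\mathcal S^n\ne\mathcal M$.

We use the standard rank reduction step [13]. Let $X\in\mathcal M$ be positive semidefinite with range $V$, and suppose $\dim\mathcal M(V)\ge2$. Moving from $X$ along a nonzero traceless direction in $\mathcal M(V)$, we reach a nonzero positive semidefinite matrix of smaller rank.

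Let $X_0\in\mathcal M$ be a nonzero positive semidefinite matrix of least rank, with range $V_0$. By rank reduction, $X_0$ spans $\mathcal M(V_0)$. Every $k$-dimensional subspace of $V_0$ supports a nonzero element of $\mathcal M$, so $\dim V_0=k$. Moreover $k<n$, since otherwise $\mathcal A$ would have type I.

Let $\mathcal V$ be the set of $k$-dimensional $V$ for which $\mathcal M(V)$ contains a nonzero positive semidefinite matrix. It is nonempty, and it is closed by compactness. For $V\in\mathcal V$, rank reduction shows that $\mathcal M(V)$ is a line.

The set $\mathcal V$ is also open. If $V_j\to V\in\mathcal V$, choose unit matrices $X_j\in\mathcal M(V_j)$. They have rank $k$, and their limit points are semidefinite of rank $k$. Hence $X_j$ is semidefinite for large $j$. The Grassmannian is connected, so $\mathcal V$ is all of it. Thus every matrix of rank $k$ in $\mathcal M$ is semidefinite.

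Take a subspace $V_1$ of dimension $k+1$. Let $X_1,X_2\in\mathcal M$ be positive semidefinite matrices whose ranges are distinct hyperplanes of $V_1$. Then $G=X_1+X_2$ is positive definite on $V_1$. For each eigenvalue $\lambda$ of the pencil $(X_1,G)$ on $V_1$, the matrix $X_1-\lambda G\in\mathcal M$ is nonzero and has rank at most $k$. It therefore has rank $k$ and is semidefinite. So every eigenvalue is simple, and is either the largest or the smallest. This is impossible, because there are $k+1\ge3$ eigenvalues. ∎

**Lemma 7.** *The following statements hold.*

*(a) There are nonzero $X\in\mathcal M$ and $S\in\mathcal M^\perp$ with $XSX=0$.*

*(b) For every $\tau>0$, there are a subspace $V$ and a unit matrix $U\in\mathcal S(V)$ such that $\mathcal M(V)=0$, $\mathcal M^\perp(V^\perp)=0$ and $\operatorname{dist}(U,\mathcal M)\le\tau$.*

*Proof.* (a) Lemma 6 implies $\dim\mathcal M^\perp\ge k(k+1)/2$. Let $X\in\mathcal M$ have rank $k$ and range $V$. The orthogonal projection of $\mathcal M^\perp$ to $\mathcal S(V)$ is orthogonal to $X$, so it has dimension less than $k(k+1)/2$. Some nonzero $S\in\mathcal M^\perp$ therefore projects to zero, which means $XSX=0$.

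(b) Let $r$ be the largest dimension of a subspace $V$ with $\mathcal M(V)=0$. By Lemma 6, $k\le r<n$. The $r$-dimensional $V$ with $\mathcal M(V)\ne0$ form a proper algebraic subset of the Grassmannian, so almost every $V$ has $\mathcal M(V)=0$.

Every $V'$ of dimension $r+1$ supports a nonzero $X\in\mathcal M$, and $v^\top Xv\ne0$ for almost all unit vectors $v\in V'$. By Fubini's theorem, almost every $V$ of dimension $r$ has the following property: for almost all unit $v\perp V$, some $X\in\mathcal M(V+\mathbb Rv)$ has $v^\top Xv\ne0$. For such $V$, $v$ and $X$, and any $S\in\mathcal M^\perp(V^\perp)$,

$$0=X\bullet S=(v^\top Xv)(v^\top Sv).$$

Thus $v^\top Sv=0$ for almost all unit $v\perp V$, and $S=0$.

The subspaces with $\mathcal M(V)=0$ and $\mathcal M^\perp(V^\perp)=0$ are therefore dense. Since $k\le r$, some $V_\infty$ of dimension $r$ has $\mathcal M(V_\infty)\ne0$. Take $V$ in the dense set, sufficiently close to $V_\infty$. ∎

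### 5.3 Lower bounds

For any subspace $\mathcal M\subseteq\mathcal S^n$ and $W\succ0$, let $\Pi(\mathcal M,W)$ be the projection onto $W\mathcal M^\perp W$ along $\mathcal M$. It depends continuously on $\mathcal M$. Comparing ranges and kernels gives

$$\Pi(\mathcal N,W)=\mathcal B_W\mathcal A,\qquad\Pi(\mathcal R,W^{-1})=I-\Pi(\mathcal N,W)^*.\tag{7}$$

In particular, $\|\Pi(\mathcal N,W)\|=\chi(W)$.

**Lemma 8.** *Let $X\in\mathcal M$ and $S\in\mathcal M^\perp$ be nonzero, with $XSX=0$. As $K\to\infty$, the supremum of $\|\Pi(\mathcal M,W)\|$ over $\kappa(W)\le K$ is $\Omega(\sqrt K)$. If $XS=0$, it is $\Omega(K)$.*

*Proof.* Split $\mathbb R^n$ into the range and the kernel of $X$. Correspondingly, write $\mathcal S^n=\mathcal S_{11}\oplus\mathcal S_{12}\oplus\mathcal S_{22}$. Then $X\in\mathcal S_{11}$, the block $X_{11}$ is nonsingular, and $S_{11}=0$. Also, $XS=0$ exactly when $S_{12}=0$.

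*Step 1: a limiting subspace.* Fix nonsingular matrices $D_1,D_2$ of the two block sizes, and put

$$D(t)=\operatorname{diag}(tD_1,D_2),\qquad\mathcal M_t=D(t)^{-1}\mathcal M\,D(t)^{-\top}.$$

Then $\mathcal M_t^\perp=D(t)^\top\mathcal M^\perp D(t)$. Choose a basis of $\mathcal M_1$ adapted to

$$\mathcal M_1\cap\mathcal S_{11}\ \subseteq\ \mathcal M_1\cap(\mathcal S_{11}\oplus\mathcal S_{12})\ \subseteq\ \mathcal M_1.$$

Transport it to $\mathcal M_t$, and multiply its three groups by $t^2$, $t$ and $1$. As $t\to\infty$, the groups converge to their components in $\mathcal S_{11}$, $\mathcal S_{12}$ and $\mathcal S_{22}$, respectively, and these limits are linearly independent. Hence $\mathcal M_t$ converges to a subspace $\mathcal M_\infty$. The orthogonal projection $P$ onto $\mathcal M_\infty^\perp$ preserves each of the three blocks.

The matrix $\hat X=D(1)^{-1}XD(1)^{-\top}$ belongs to $\mathcal M_\infty\cap\mathcal S_{11}$. Let $\hat S\in\mathcal M_\infty^\perp$ be the leading coefficient of the polynomial $D(t)^\top SD(t)$. It lies in $\mathcal S_{12}$ if $XS\ne0$, and in $\mathcal S_{22}$ if $XS=0$.

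*Step 2: reduction to one nonzero entry.* Suppose that some $G\succ0$ satisfies

$$\hat X\bullet\Pi(\mathcal M_\infty,G)\hat S\ne0.\tag{8}$$

Put $D=D(t)$ and $W=DGD^\top$, so that $\kappa(W)=\mathcal O(t^2)$. Then

$$\hat X\bullet\Pi(\mathcal M_t,G)\hat S=(D^{-\top}\hat XD^{-1})\bullet\Pi(\mathcal M,W)(D\hat SD^\top).$$

The left side has a nonzero limit, while $\|D^{-\top}\hat XD^{-1}\|=\mathcal O(t^{-2})$. The norm $\|D\hat SD^\top\|$ is $\mathcal O(t)$ if $XS\ne0$, and $\mathcal O(1)$ if $XS=0$. So $\|\Pi(\mathcal M,W)\|$ is $\Omega(t)$ or $\Omega(t^2)$, respectively. It suffices to prove (8).

*Step 3: an expansion.* Take $G=I+sH$ with $H\in\mathcal S^n$ and $s$ small, and write $L_UV=UV+VU$. We have $\Pi(\mathcal M_\infty,G)\hat S=GS'G$, where $S'\in\mathcal M_\infty^\perp$ solves $P(GS'G)=\hat S$. Thus $S'=\hat S-sPL_H\hat S+\mathcal O(s^2)$. Since $\hat X\bullet S'=0$, the left side of (8) equals

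$$s\,H\bullet L_{\hat X}\hat S+s^2\big(\hat X\bullet H\hat SH-L_{\hat X}H\bullet PL_{\hat S}H\big)+\mathcal O(s^3).\tag{9}$$

If $XS\ne0$, the off-diagonal block of $L_{\hat X}\hat S$ is $\hat X_{11}\hat S_{12}\ne0$. The choice $H=L_{\hat X}\hat S$ proves (8).

*Step 4: the case $XS=0$.* Now $\hat X\hat S=0$, so $L_{\hat X}H\bullet L_{\hat S}H=2\hat X\bullet H\hat SH$. With the reflection $J=I-2P$, the coefficient of $s^2$ in (9) is $\frac14H\bullet\mathcal QH$, where

$$\mathcal Q=L_{\hat X}JL_{\hat S}+L_{\hat S}JL_{\hat X}.$$

This operator is self-adjoint, so it is enough to show that $\mathcal Q\ne0$.

Change the signs of $X$ and $S$, if necessary, so that each has a positive eigenvalue. By Sylvester's law of inertia, we can choose $D_1,D_2$ so that

$$\hat X_{11}=\operatorname{diag}(\alpha_i),\qquad\hat S_{22}=\operatorname{diag}(\beta_j),$$

with $\alpha_1=\beta_1=1$, $\alpha_i\in\{1,-2\}$ and $\beta_j\in\{1,0,-2\}$.

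Let $H_0\in\mathcal S_{12}$ have off-diagonal block $e_1e_1^\top$. Then $L_{\hat X}H_0=L_{\hat S}H_0=H_0$, and so

$$\mathcal QH_0=(L_{\hat X}+L_{\hat S})JH_0.$$

By Step 1, $JH_0$ is a nonzero element of $\mathcal S_{12}$. On this block, $L_{\hat X}+L_{\hat S}$ multiplies entry $(i,j)$ by $\alpha_i+\beta_j\ne0$. Hence $\mathcal QH_0\ne0$. ∎

*Proof of Theorem 1.* Lemma 5 gives $\Gamma(K)=\mathcal O(K^\vartheta)$. We claim that $\bar\chi(K)=\Omega(K^\vartheta)$. For type I, and for bounded $K$, this follows from $\bar\chi\ge1$. For type II, it follows from Lemma 7(a), Lemma 8 and (7). For type III, apply Lemma 8 with $\mathcal M=\mathcal N$ to a pair with $XS=0$. Since $\bar\chi\le\Gamma$, both have order $K^\vartheta$, and Corollary 1 gives the order of $\delta^*$. ∎

The problems that attain the threshold need not be close to infeasible. Take $A=\operatorname{diag}(1,0,-1)$ and $\mathcal R=\operatorname{span}\{I,A\}$, and let

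$$v=(\sqrt\mu,\sqrt{1-\mu},0)^\top,\qquad X=vv^\top+\mu(I-vv^\top),\qquad b=\mathcal AX,\qquad C=\mu X^{-1}.$$

This problem has a primal feasible solution $I/3+\mathcal O(\mu)$ and the dual slack $C+I$. Put $S=A-\mu I$ and $w=Sv$. Then $w\perp v$ and $\|w\|^2=\mu(1-\mu)$. The matrix

$$U=XSX=\mu(vw^\top+wv^\top)+\mathcal O(\mu^2)$$

has norm of order $\mu^{3/2}$, while $I\bullet U$ and $S\bullet U$ are $\mathcal O(\mu^2)$. Since $U=\mathcal B_X\mathcal AU$, we get $\chi(X)=\Omega(\mu^{-1/2})$.

### 5.4 Failure near a regular optimal solution

The lower bound in Theorem 1 concerns one target $\mu$. The next result shows that failure can persist at all sufficiently small targets, on a problem that is nondegenerate in the sense of [1].

**Theorem 3.** *Suppose that $\mathcal A$ is not of type I, and let $0<\delta<1$. There is a pair $(b,C)$ that satisfies the IPC and has a unique, nondegenerate, strictly complementary optimal solution, and there is a $\delta$-oracle that fails at every sufficiently small $\mu>0$.*

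*Proof.* Take $\mathcal M$, $V$ and $U$ from Lemma 7(b), with $(1-\tau)/\tau>1/\delta$. Let $B=V$ if $\mathcal M=\mathcal N$, and $B=V^\perp$ if $\mathcal M=\mathcal R$. In both cases,

$$\mathcal N(B)=0,\qquad\mathcal R(B^\perp)=0.\tag{10}$$

Let $X_*$ be the orthogonal projector onto $B$. Put $y_*=0$, $S_*=C=I-X_*$ and $b=\mathcal AX_*$. This solution is optimal and strictly complementary. Conditions (10) are the nondegeneracy conditions, and they imply uniqueness.

By (10), some $R\in\mathcal R$ has the identity as its compression to $B$. Then $S_*+sR\succ0$ for small $s>0$. The same argument applies to the primal problem, so the IPC holds.

Consider the equations

$$\mathcal AX=b,\qquad\mathcal A^*y+S=C,\qquad XS+SX=2\mu I.\tag{11}$$

Their Jacobian at the optimal solution is nonsingular, as in [2]. To see this, use blocks relative to $B\oplus B^\perp$. A kernel vector has $\Delta X_{22}=0$, $\Delta S_{11}=0$ and $\Delta X_{12}=-\Delta S_{12}$. Then $\Delta X\bullet\Delta S=0$ forces the off-diagonal blocks to vanish, and (10) forces the rest to vanish.

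The solution of (11) is thus a smooth function of $(b,C,\mu)$ near $\mu=0$, and it agrees with the center for small $\mu>0$. By (3), $\mathcal B_{W_\mu}$ converges to an operator $\mathcal B_0$ with $\mathcal A\mathcal B_0=I$. At $\mu=0$ we have $\partial X/\partial b=\mathcal B_0$ and $\partial y/\partial C=\mathcal B_0^*$.

If $\mathcal M=\mathcal N$, then $(X_*+sU,y_*,S_*)$ solves (11) with $\mu=0$ and right-hand side $b+s\mathcal AU$. Hence $\mathcal B_0\mathcal AU=U$, and $\|\mathcal B_0\|\ge1/\tau$.

If $\mathcal M=\mathcal R$, then $(X_*,y_*,S_*+sU)$ solves (11) with $\mu=0$ and objective $C+sU$. Hence $\mathcal B_0^*U=0$. Write $U=\mathcal A^*w+U'$ with $\|U'\|\le\tau$. Then $w=-\mathcal B_0^*U'$, and $\|\mathcal B_0\|\ge(1-\tau)/\tau$.

In both cases $\delta\|\mathcal B_0\|>1$. With $F$ and $a$ the leading singular vectors of $\mathcal B_0$, Lemma 4 applies at every small $\mu$. ∎

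### 5.5 Random constraints

**Theorem 4.** *Let $\mathcal R$ be a uniformly distributed $m$-dimensional subspace of $\mathcal S^n$. There is an absolute constant $C_0$ such that, for all $t>0$,*

$$\mathbb P\{c(\mathcal A)\le t\}\le C_0^{\,d}\sqrt t.$$

*In particular, if $2\le m\le d-2$, then $\mathcal A$ has type II almost surely.*

*Proof.* Put $h=\sqrt{nt}$. We may assume $h<1$. Let $\mathcal Z$ be the set of pairs of unit matrices $(X,S)$ with $XS=0$.

Each such pair is obtained from unit matrices in $\mathcal S^r\oplus0$ and $0\oplus\mathcal S^{n-r}$, for some $1\le r<n$, by conjugation with

$$\exp\begin{pmatrix}0&-Y^\top\\Y&0\end{pmatrix},\qquad Y\in\mathbb R^{(n-r)\times r},\quad\|Y\|_2\le\pi/2.$$

This exponential is $1$-Lipschitz in $Y$ for the spectral norm. The two spheres and the ball of matrices $Y$ have total dimension $d-2$. Volumetric $h$-nets of these three sets give at most $C_1^{\,d}h^{-(d-2)}$ points of $\mathcal Z$, for an absolute constant $C_1$. They approximate every point of $\mathcal Z$ within $3h$ in each component.

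Suppose that unit matrices $X\in\mathcal N$ and $S\in\mathcal R$ satisfy $\|XS\|\le t$. Let $V$ be spanned by the eigenvectors of $X$ whose eigenvalues exceed $\sqrt t$ in modulus. Compressing $X$ to $V$ changes it by at most $\sqrt{nt}=h$. Compressing $S$ to $V^\perp$ changes it by at most $\sqrt{2t}\le h$. After normalization, we get a point of $\mathcal Z$ within $2h$ of $(X,S)$ in each component. So some net point $(X',S')$ satisfies

$$\operatorname{dist}(X',\mathcal N)\le5h,\qquad\operatorname{dist}(S',\mathcal R)\le5h.\tag{12}$$

For a uniform unit vector in $\mathbb R^\ell$, its projection to a fixed $j$-dimensional subspace has norm at most $s$ with probability at most $2^{\ell/2}s^j$. This follows by enclosing the corresponding sector of the unit ball in a product of two balls.

By rotation invariance, we may regard $\mathcal N$ as fixed and $(X',S')$ as a random orthonormal pair. Apply the estimate to $X'$ and $\mathcal R$. Then, given $X'$, apply it to $S'$ and a $(d-m-1)$-dimensional subspace of $\mathcal N\cap X'^\perp$. The event (12) has probability at most $2^d(5h)^{d-1}$. A union bound over the net completes the proof. ∎

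Thus $\log(1/c(\mathcal A))=\mathcal O(n^2)$ with probability at least $1-2^{-d}$. On this event, $\frac12\log_2(\omega^2/\epsilon)+\mathcal O(n^2)$ bits per entry suffice in Theorem 2 with $\sigma=\frac12$, for all $b$ and $C$ at once.

## 6 Application to Inexact-Feasible Interior Point Methods

Let $(X,y,S)$ be strictly feasible, with $\|X\|_2,\|S\|_2\le\omega$ and $\lambda_{\min}(XS)\ge(1-\gamma)\mu$ for some $\gamma\in(0,1)$. Let $W$ be the Nesterov–Todd scaling matrix, defined by $WSW=X$.

The matrix $W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2}$ has its square similar to $XS$. Hence $X\succeq\sqrt{(1-\gamma)\mu}\,W$ and $S\succeq\sqrt{(1-\gamma)\mu}\,W^{-1}$, and

$$\kappa(W)\le K:=\frac{\omega^2}{(1-\gamma)\mu}.$$

In scaled form, the OSS for this direction is

$$M_P\Delta X-M_D\Delta y=\mathcal W^{-1/2}(\sigma\mu S^{-1}-X),\qquad M_P=\mathcal W^{-1/2}|_{\mathcal N},\quad M_D=\mathcal W^{1/2}\mathcal A^*.$$

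The ranges of $M_P$ and $M_D$ are orthogonal complements. The system therefore splits into two least-squares problems. Either one determines the whole direction, because its residual is the other component.

**Theorem 5.** *Let $c=c(\mathcal A)>0$.*

*(a) Suppose that the Newton system is solved by linear IR, with exact residuals and with $\tilde{\mathcal A}$ in place of $\mathcal A$ in each solve. If $\delta\le c/(12\sqrt K)$, each solve at least halves the error in the norm $|\cdot|_W$.*

*(b) We have $\min\{\kappa(M_P),\kappa(M_D)\}\le K^{3/4}/\sqrt c$. For some constraints of type II, the exponent $3/4$ cannot be reduced.*

*Proof.* (a) The Newton equations are $\mathcal A\Delta X=0$, $\mathcal A^*\Delta y+\Delta S=0$ and $\Delta X+\mathcal W\Delta S=\sigma\mu S^{-1}-X$. Successive errors in $(\Delta X,\Delta y)$ satisfy $h_+=T_W(h-h_+)$. By Lemmas 2 and 5, $T_W$ has norm at most $\frac13$, so $|h_+|_W\le\frac12|h|_W$.

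(b) We have $\kappa(M_P)\le p/w_{\min}$ and $\kappa(M_D)\le q\,w_{\max}$. By (6), their product is at most $Kpq\le K^{3/2}/c$.

For sharpness, take $n=3$, $\mathcal R=\operatorname{span}\{I,E_{23}\}$ and $W=\operatorname{diag}(K,\sqrt K,1)$. These constraints have type II, since $E_{23}$ has simple eigenvalues. Testing $M_D$ on $I$ and $E_{23}$ gives $\kappa(M_D)\ge K^{3/4}/\sqrt3$. Testing $M_P$ on $\operatorname{diag}(1,0,-1)$ and $E_{12}$ gives $\kappa(M_P)\ge K^{3/4}/\sqrt2$. ∎

Table 1 compares the three types with LO.

| Constraints | Scaled projections $\bar\chi(K)$ | Threshold $\delta^*(K)$ | Source |
|---|---|---|---|
| LO, all maximal minors nonzero | $\Theta(1)$ | $\Theta(1)$ | [7, 14, 16] and Section 5.1 |
| SDO, type I | $\Theta(1)$ | $\Theta(1)$ | Theorem 1 |
| SDO, type II | $\Theta(\omega/\sqrt\mu)$ | $\Theta(\sqrt\mu/\omega)$ | Theorem 1 |
| SDO, type III | $\Theta(\omega^2/\mu)$ | $\Theta(\mu/\omega^2)$ | Theorem 1 |

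*Table 1. Worst case over $b$ and $C$ for fixed constraints, with $K=\omega^2/\mu$.*

## 7 Conclusion

For almost all LO constraints, the precision of an IR oracle can be chosen from the constraint matrix alone. For SDO this is possible only in type I. Otherwise the oracle needs half of the digits of the target gap or all of them, according to whether the null space and the row space contain nonzero matrices with product zero.

These results have two limits. The lower bounds concern the refinement iteration (4) and the worst choice of $b$ and $C$, so a particular problem or a different scheme may need fewer digits. The upper bounds account for errors in the constraint matrices only, and are not a complete rounding error analysis.

It remains open to classify block-diagonal problems, where the objective is restricted to the same block structure. That setting contains both LO and the case treated here.
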